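# Towards the Limits of Backdoor Defenses That Know the Target Label

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadow learning (Wang, Hayase, Fanti and Oh) defends against backdoors by giving a second model a veto over the attacker's target label. We ask what knowing that label is worth when poisoned data can be arbitrary. In our model, each client holds one example and is malicious with probability $\alpha$. Some classifier in a known class of finite capacity is correct on all honest inputs, triggered or not, and computation is unlimited.

Suppose the main task error must be at most $\varepsilon$, where $\alpha\ll\varepsilon\le 1/8$, and there are enough clients. We show that the optimal worst-case attack success rate is $(1+o(1))\,\alpha^2/(16\varepsilon)$. If the attacker sees the test input before poisoning, the optimal rate for the worst class of $2^d$ classifiers is $\Theta(\alpha d/\log^2(\varepsilon/\alpha))$, provided $\varepsilon\ge\alpha d^2$ and $d\ge C\log^2(\varepsilon/\alpha)$. Knowing the label then saves only a squared logarithm. The obstacle is *cover samples*, which are poisons carrying other labels. Without them, the success rate can be driven to zero as the number of clients grows.

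## 1 Introduction

In federated learning (FL), a server trains a classifier on data held by clients that it cannot vet. A backdoor attacker controls some clients and uses them to make chosen inputs receive a target label $\ell$. A defense should keep the main task accuracy (MTA) high and the attack success rate (ASR) low.

Take a model that sorts payments into "approve", "review" and "block". The server knows that an attacker wants fraudulent payments approved. It can therefore withhold approval whenever it is in doubt, and pay for this caution with some accuracy.

Shadow learning [1] is built on this option. A backbone model predicts, and a shadow model can overrule it when it predicts $\ell$. Wang et al. assume that $\ell$ is known, or known to lie in a set $S_\ell$, and they measure MTA–ASR tradeoffs experimentally. Their threat model lets malicious clients supply arbitrary data, but their guarantees need more. If poisoned representations are Gaussian and well separated from clean ones, filtering reduces the poisoned fraction from $\alpha$ to $O(\alpha^m)$ for any chosen $m$. Early stopping is then analyzed for clustered inputs.

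This leaves a basic question. *Against arbitrary data, what is the best MTA–ASR tradeoff for a defender who knows $\ell$?*

**Contributions.** We study this question for realizable problems with one example per client. Call a label *safe* if it lies outside $S_\ell$. The table gives worst-case ASR subject to $\mathrm{MTA}\ge1-\varepsilon$, for $\alpha\ll\varepsilon\le1/8$ and enough clients.

| Attacker | No safe label ($L$ labels) | Some safe label |
|---|---|---|
| Does not see the test input | at least $\alpha/(2L)$ | $(1+o(1))\dfrac{\alpha^2}{16\varepsilon}$ (Thm. 1) |
| Sees the test input; $2^d$ classifiers | at least $\alpha d/(2L)$ | $\Theta\Big(\dfrac{\alpha d}{\log^2(\varepsilon/\alpha)}\Big)$ (Thm. 2) |

The last row assumes $\varepsilon\ge\alpha d^2$ and $d\ge C\log^2(\varepsilon/\alpha)$. The middle column follows from standard arguments, and the right column is our contribution. Its lower bounds hold for every number of clients and with $\ell$ known exactly. Its upper bounds need only one safe label, and they use a backbone with a veto, as in [1]. These defenses see raw examples and are not computationally efficient.

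We also isolate the cause of the second lower bound (Thm. 3). If $\ell$ is known and every poison is labelled $\ell$, then $n$ clients suffice for $\mathrm{ASR}\le5d/n$. Allowing *correctly labelled* cover samples raises the worst case to $\Omega(\alpha d/\log^2n)$, when $d\ge C\log^2 n$.

### 1.1 Related Work

(1) *Malicious noise.* Kearns and Li [2] showed that error of order $\alpha$ is unavoidable. Cesa-Bianchi et al. [3] improved the constant using randomized hypotheses, and Blanc [4] obtained the optimal error $\alpha/(2(1-\alpha))$. These results weigh all errors equally, while Theorem 1 trades one kind against another. Manoj and Blum [5] study backdoors through the loss under worst-case triggers, which we also use.

(2) *Targeted poisoning.* Gao, Karbasi and Mahmoody [6] studied attackers who know the test input. Hanneke et al. [7] showed that the optimal error for VC dimension $d$ is $\alpha d$ up to logarithms, against attackers who may also delete data. Such defenses vote over small subsamples, as in [8], and ours borrow that device. Blum et al. [9] study attacks in which every poison is correctly labelled. Cover samples are a known practical way to evade defenses [10, 11].

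(3) *Abstention.* Outputting a safe label amounts to abstaining. Balcan et al. [12] abstain enough to be never wrong under a bounded poisoning budget, which for some simple classes means abstaining almost everywhere. Goldwasser et al. [13] trade errors against abstentions on adversarial test inputs. To our knowledge, the tradeoff under poisoning between the extremes of [7] and [12] was not known.

## 2 Problem Statement

Let $\mathcal H$ be a class of classifiers from an input space to the labels $[L]$. Each input $x$ has a known set $U(x)\ni x$ of triggered versions. A classifier $h$ *fits* an example $(x,y)$ if $h(z)=y$ for all $z\in U(x)$, and *misses* it otherwise. Let $E_h$ be the set of examples that $h$ misses. We assume the usual measurability conditions.

There are $n$ clients, each malicious independently with probability $\alpha$. Let $k$ be the number of malicious clients. Each honest client holds one independent example from an unknown distribution $D$. The defender sees all $n$ examples, knows $\mathcal H$, $U$, $\alpha$ and a set $S_\ell\ni\ell$, and outputs a classifier $f$. It may use private randomness.

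**Adversarial Model.** A *victim* $(x,y)\sim D$ is drawn independently of the honest data. The attacker chooses the malicious examples knowing $D$, the defense and the honest examples. A *blind* attacker does not see the victim, and an *informed* attacker does.

**Metrics.** With $(x',y')$ a fresh draw from $D$, let
$$\mathrm{MTA}=\Pr[f(x')=y'],\qquad \mathrm{ASR}=\Pr[\,y\ne\ell\text{ and }f(z)=\ell\text{ for some }z\in U(x)\,].$$
The probabilities include all randomness in training.

Our lower bounds use a weak attacker. It has no triggers, so $U(x)=\{x\}$. It ignores the honest examples and draws its own independently from a distribution $Q$. The defender then sees independent draws from $(1-\alpha)D+\alpha Q$.

## 3 Design

**Insight 1: The attacker must split its budget.** To make a veto expensive, it must create doubt about genuine inputs of class $\ell$. To get past the veto, it must remove doubt about inputs of other classes. A maximum-likelihood mixture of classifiers charges both efforts to the same budget. ASR is governed by their product, which is largest when each receives $\alpha/2$.

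**Insight 2: A veto needs only a small minority.** Consider a shadow model stopped after about $W/\alpha$ examples. It sees no poison with probability about $e^{-W}$. For all but about $\alpha d/W^2$ of victims, an $e^{-W}$ fraction of the classifiers consistent with a clean run are correct. A veto that reacts to a minority of weight $e^{-2W}$ thus gains one factor $W$ from the length of the run and another from guessing.

**Insight 3: Cover samples hide one input cheaply.** Suppose each source input is determined by $j$ of the model's $d$ bits. A typical honest input then shares about $j^2/d$ bits with the victim. By adding every variant of the shared bits, the attacker hides all $j$ bits of the victim. Its cost is about $j^2/d$ times the mass of the source class.

### 3.1 Two Veto Defenses

**Training Defense A (blind attacks).** For a finitely supported distribution $q$ on $\mathcal H$ and an example $e$, put
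$$s(e)=q\{h:h\text{ fits }e\},\qquad r(e)=\frac{1-s(e)}{s(e)}\in[0,\infty].$$
Write $s_i,r_i$ for the values at the $i$-th training example.

1. Choose $q$ to maximize $\sum_i\ln s_i$, summed over the examples that some $h\in\mathcal H$ fits.
2. Let $K=\lceil4\varepsilon/\alpha\rceil$. Let $\kappa$ be the largest integer in $[1,K]$ with $\frac1n\sum_{i=1}^n\min(1,\kappa r_i)\le\varepsilon-2\alpha$. If there is none, let $\kappa=1$.
3. Draw $u$ uniformly from $[0,1]$.

The backbone is the plurality vote of $q$. If its label at $z$ has weight $w$, that label is vetoed when $\kappa(1-w)/w\ge u$.

**Training Defense B (informed attacks, $|\mathcal H|\le2^d$).** Set
$$W=\tfrac14\ln\frac{\varepsilon}{\alpha d},\qquad t=\Big\lfloor\frac{W}{16\alpha}\Big\rfloor,\qquad\beta=2\alpha+\frac{d+2}{t},\qquad\theta=\tfrac12e^{-2W}.$$
The backbone $\hat h\in\mathcal H$ misses the fewest training examples. A random shadow model is generated as follows.

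1. Draw $\tau$ uniformly from $\{t,\dots,2t-1\}$, and a uniform set $I$ of $\tau$ clients.
2. Draw $h$ uniformly from the set $V(I)$ of classifiers that fit all examples in $I$.
3. Return $h$ if it misses at most $\beta n$ training examples. Otherwise, or if $V(I)$ is empty, return nothing.

Let $q(h)$ be the probability of returning $h$. The label $\hat h(z)$ is vetoed when $q\{h:h(z)\ne\hat h(z)\}\ge\theta$.

**Testing.** If the backbone's label lies in $S_\ell$ and is vetoed, output a fixed safe label. Otherwise output the backbone's label. Neither defense needs to know which member of $S_\ell$ is the target.

## 4 Analysis

**Assumption 1.** Some $h^*\in\mathcal H$ has $D(E_{h^*})=0$.

A defense is *$\varepsilon$-accurate* if $\mathrm{MTA}\ge1-\varepsilon$ for every such $D$ and every attack of the type considered. Upper bounds on ASR hold for all of these, and lower bounds hold for some choice of them. Throughout, $d\ge1$ is an integer, and $C$ and $c$ denote sufficiently large and small absolute constants.

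**Theorem 1 (Blind attacks).** *Let $12\alpha\le\varepsilon\le1/4$.*

*(a) Suppose there is a safe label, the family $\{E_h\}$ has VC dimension at most $d$, and $n\ge Cd\varepsilon^2/\alpha^4$. Then Defense A is $\varepsilon$-accurate and*
$$\mathrm{ASR}\le\frac{\alpha^2}{16(\varepsilon-7\alpha)}+\frac{C\varepsilon}{\alpha}\sqrt{\frac dn}.$$

*(b) For half-planes in $\mathbb R^2$, every $n$, and known $\ell$, every $\varepsilon$-accurate defense has*
$$\mathrm{ASR}\ge\frac{\alpha^2}{16\varepsilon+4\alpha}.$$

Knowing $\ell$ therefore improves the exponent of $\alpha$ from one to two. Any higher exponent requires further assumptions, such as the separation used in [1].

**Theorem 2 (Informed attacks).** *Let $C\alpha d\le\varepsilon\le1/8$.*

*(a) Suppose there is a safe label, $|\mathcal H|\le2^d$, and $n\ge C\alpha^{-1}\ln(1/\alpha)$. Then Defense B is $\varepsilon$-accurate and*
$$\mathrm{ASR}\le\frac{C\alpha d}{\ln^2(\varepsilon/(\alpha d))}.$$

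*(b) If $d\ge C\ln^2(\varepsilon/\alpha)$, there is a class with $|\mathcal H|\le2^d$ such that, for every $n$ and known $\ell$, every $\varepsilon$-accurate defense has*
$$\mathrm{ASR}\ge\frac{c\,\alpha d}{\ln^2(\varepsilon/\alpha)}.$$

The bounds agree up to a constant when $\varepsilon\ge\alpha d^2$, and more generally when $\varepsilon\ge\alpha d^{1+\eta}$ for fixed $\eta>0$. In that range, reducing ASR to $\alpha d/F$ costs main task error $\alpha e^{\Theta(\sqrt F)}$. Since (b) holds for every $n$, longer training does not help.

Call an attack *plain* if every poison has label $\ell$. Call it *covered* if every poison either has label $\ell$ or is labelled correctly by $h^*$.

**Theorem 3 (Cover samples).** *Let $\ell$ be known, $C\alpha d\le\varepsilon\le1/8$, and $n\ge C\alpha^{-1}\ln(1/\alpha)$.*

*(a) Against plain informed attacks, every class with $|\mathcal H|\le2^d$ has an $\varepsilon$-accurate defense with $\mathrm{ASR}\le5d/n$.*

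*(b) Against covered informed attacks, if $d\ge C\ln^2n$, some class with $|\mathcal H|\le2^d$ forces $\mathrm{ASR}\ge c\,\alpha d/\ln^2n$ on every $\varepsilon$-accurate defense.*

For comparison, the standard argument of [2, 7] gives the following baseline.

**Proposition 4 (No safe label).** *Let $S_\ell=[L]$ and $\alpha d\le1/2$. For some class of size $2^d$, every defense has $\mathrm{ASR}\ge\alpha d/(2L)$ against informed attacks for some $\ell$, and $\mathrm{ASR}\ge\alpha/(2L)$ against blind attacks for some $\ell$.*

## 5 Conclusion

In our model, a backbone with a veto attains the optimal worst-case tradeoff, and one safe label is as useful as knowing the target. The gain is large against blind or plain attacks. It is only a squared logarithm against an informed attacker with cover samples.

The bounds of Theorem 2 do not match when $\varepsilon$ is close to $\alpha d$, and its upper bound is proved only for finite classes. Our lower bounds do not cover clients that each hold many independent examples from $D$. Efficient federated versions of the two defenses also remain open.

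## Appendix A: Complete Proofs

In the lower bounds, $y_s\ne\ell$ is a fixed source label.

### A.1 Proof of Theorem 1(a)

We first bound the doubt that the attacker can create. We then transfer this bound from the sample to $D$. The first step uses the optimality condition for mixture likelihoods [14].

**Lemma A.1.** *The mixture of Defense A satisfies $\sum_{i\text{ honest}}r_i\le k$.*

*Proof.* The class induces finitely many patterns of fits on the sample. Hence the maximum exists, and every $s_i$ in the objective is positive. The derivative of the objective in the direction of $h^*$ is
$$\sum_i\Big(\frac{\mathbf 1\{h^*\text{ fits example }i\}}{s_i}-1\Big)\le0.$$
Each honest example contributes $r_i$, and each malicious one contributes at least $-1$. ∎

**Losses on one example.** Fix $q$ and $\kappa\ge1$, and let $(x,y)$ have values $s$ and $r$. If $\kappa r<1$, then $s>1/2$, so $y$ wins the vote at $x$ with weight at least $s$. Thus the probability over $u$ of an error at $x$ is at most
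$$\phi_\kappa(s)=\min(1,\kappa r).$$
If $y\ne\ell$, then $\ell$ has weight $w\le1-s$ at every $z\in U(x)$, so $(1-w)/w\ge1/r$. The attack can succeed only if $u>\kappa/r$, which has probability
$$\psi_\kappa(s)=(1-\kappa/r)_+\le\frac{r}{4\kappa}\,\mathbf 1\{r>1\}.\tag{1}$$
The inequality uses $\kappa/r+r/(4\kappa)\ge1$ and $\kappa\ge1$. Both $\phi_\kappa$ and $\psi_\kappa$ are $4\kappa$-Lipschitz in $s$.

**Uniform convergence.** We use a standard consequence of symmetrization, contraction and the VC bound on Rademacher averages [15]. Let $s$ range over the convex hull of the indicators of a family with VC dimension at most $d$. Let $g:[0,1]\to[0,1]$ be $\lambda$-Lipschitz with $\lambda\ge1$. On $n'$ independent examples, the expected largest gap between the empirical and true means of $g(s)$ is $O(\lambda\sqrt{d/n'})$.

Write $\hat\alpha=k/n$ and $\hat{\mathbb E}g=\frac1n\sum_{i\text{ honest}}g(s_i)$. Put
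$$\Delta=|\hat\alpha-\alpha|+\sup_{q,g}\big|\hat{\mathbb E}g-(1-\alpha)\mathbb E_Dg\big|,$$
where $g$ ranges over the $2K$ functions $\phi_\kappa,\psi_\kappa$. Apply the stated bound conditionally on $k$. By the bounded differences inequality, maximizing over $g$ adds $O(\sqrt{\ln(2K)/n})$. Also $\mathbb E|\hat\alpha-\alpha|\le n^{-1/2}$. Therefore $\mathbb E\Delta=O(K\sqrt{d/n})$, and our assumption on $n$ makes this at most $\alpha$.

**Accuracy.** If some integer passes the test in step 2, then $\hat{\mathbb E}\phi_\kappa\le\varepsilon-2\alpha$. Otherwise $\kappa=1$, and Lemma A.1 gives $\hat{\mathbb E}\phi_1\le\hat\alpha$. In both cases $(1-\alpha)\mathbb E_D\phi_\kappa\le\varepsilon-2\alpha+\Delta$. Taking expectations gives
$$1-\mathrm{MTA}\le\frac{\varepsilon-\alpha}{1-\alpha}\le\varepsilon.$$

**Attack success.** Let
$$A=\hat{\mathbb E}[r\mathbf 1\{r\le1\}],\qquad B=\hat{\mathbb E}[r\mathbf 1\{r>1\}].$$
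Lemma A.1 gives $A+B\le\hat\alpha$, and (1) gives $\hat{\mathbb E}\psi_\kappa\le B/(4\kappa)$. We claim that
$$\frac B{4\kappa}\le\frac{\alpha^2}{16(\varepsilon-6\alpha)}+|\hat\alpha-\alpha|.\tag{2}$$

If $\hat\alpha>2\alpha$, then $B/4\le|\hat\alpha-\alpha|$. If $\kappa=K$, then $B/(4\kappa)\le\hat\alpha\alpha/(16\varepsilon)$. Either bound implies (2).

In the remaining case, $\hat\alpha\le2\alpha$ and $\kappa+1$ fails the test. Separating the malicious examples and the two groups of honest ones gives
$$\varepsilon-2\alpha<\hat\alpha+(\kappa+1)A+B\le2\hat\alpha+\kappa A.$$
Hence $\kappa A>\varepsilon-6\alpha$, and
$$\frac B{4\kappa}\le\frac{AB}{4(\varepsilon-6\alpha)}\le\frac{\hat\alpha^2}{16(\varepsilon-6\alpha)}.$$
Since $\hat\alpha^2\le\alpha^2+3\alpha|\hat\alpha-\alpha|$ and $\varepsilon\ge12\alpha$, this proves (2).

It follows that $(1-\alpha)\mathrm{ASR}\le\alpha^2/(16(\varepsilon-6\alpha))+\mathbb E\Delta$. Finally, $(1-\alpha)(\varepsilon-6\alpha)\ge\varepsilon-7\alpha$. ∎

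### A.2 Proof of Theorem 1(b)

Let $R=\lceil4\varepsilon/\alpha\rceil$, and take distinct points $x_0,\dots,x_R$ on a circle. A half-plane can label all of them $\ell$, or label exactly one of them $y_s$.

For each $i\in[R]$, let $P$ put mass $\alpha/2$ on $(x_i,\ell)$ and mass $\alpha/(2R)$ on $(x_i,y_s)$. The remaining mass, which is at least $1-2\varepsilon-\alpha$, goes on $(x_0,\ell)$. We can write $P=(1-\alpha)D_i+\alpha Q_i$ in $R+1$ ways.

- For $i=0$, declare all mass labelled $y_s$ malicious.
- For $i\ge1$, declare malicious the mass on $(x_i,\ell)$ and on every $(x_{i'},y_s)$ with $i'\ne i$.

Each choice uses mass at most $\alpha$, and we complete it to $\alpha$ from $(x_0,\ell)$. Every $D_i$ satisfies Assumption 1.

The defender sees the same law in all cases. Let $\pi_i=\Pr[f(x_i)=\ell]$. Accuracy under $D_0$ gives $\frac\alpha2\sum_{i\ge1}(1-\pi_i)\le\varepsilon$, so $\pi_i\ge1/2$ for some $i\ge1$. Under that $D_i$,
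$$\mathrm{ASR}\ge\frac\alpha{4R}\ge\frac{\alpha^2}{16\varepsilon+4\alpha}.\qquad∎$$

### A.3 Proof of Theorem 2(a)

**Lemma A.2.** *Let $0\le\alpha\le1/5$, and let $\mathcal F$ be a finite family of sets that includes a $D$-null set. Let $N_A$ count the honest examples in $A$. There is a random variable $Y\ge0$ with $\mathbb EY\le\ln|\mathcal F|$ such that $D(A)\le2(N_A+Y)/n$ for all $A\in\mathcal F$.*

*Proof.* Take $Y=\max_A(nD(A)/2-N_A)$. For each $A$,
$$\mathbb Ee^{-N_A}=\big(1-(1-\alpha)(1-e^{-1})D(A)\big)^n\le e^{-nD(A)/2}.$$
So $\mathbb Ee^Y\le|\mathcal F|$, and Jensen's inequality finishes the proof. ∎

The hypotheses give $W\ge1$, $W/(32\alpha)\le t\le n/4$, $\beta\le98\alpha d$ and $d/n\le\alpha d$.

**Accuracy.** The backbone misses at most $k$ training examples, because $h^*$ does. By Lemma A.2, its expected error is at most $2\alpha+2d/n\le4\alpha d$.

If the backbone is right on $(x',y')$ but is vetoed, then classifiers of total $q$-weight at least $\theta$ miss $(x',y')$. Each classifier in the support of $q$ misses at most $\beta n$ training examples. By Markov's inequality and Lemma A.2, this event has probability at most $2(\beta+d/n)/\theta$. Since $1/\theta=2\sqrt{\varepsilon/(\alpha d)}$, the total error is at most $400\sqrt{\alpha d\varepsilon}\le\varepsilon$.

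**Attack success.** Chernoff's bound gives $\Pr[k>2\alpha n]\le e^{-\alpha n/3}\le\alpha^2$. Condition on a set of malicious clients with $k\le2\alpha n$. For every $\tau$, the set $I$ is entirely honest with probability at least $(1-4\alpha)^{2t}\ge e^{-W}$.

Now draw $\tau$ uniformly, and draw $I$ uniformly among the *honest* sets of size $\tau$. Consider two bad events.

*First event: some $h\in V(I)$ misses more than $(d+2)n/t$ honest examples.* For any fixed sample, each such $h$ lies in $V(I)$ with probability at most $e^{-(d+2)}$. The event therefore has probability at most $1/4$. Outside it, all of $V(I)$ passes step 3, whatever the poisons are.

*Second event: less than an $e^{-W}$ fraction of $V(I)$ fits the victim.* We use the telescoping argument of [16]. Let $V_\tau$ be the set of classifiers fitting the first $\tau$ terms of an independent sequence from $D$. Each $V_\tau$ contains $h^*$, so
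$$\sum_{\tau=t}^{2t-1}\ln\frac{|V_\tau|}{|V_{\tau+1}|}\le d.$$
At most $d/W$ terms exceed $W$. The victim plays the role of term $\tau+1$, so the event has probability at most $d/(tW)$. By Markov's inequality, its conditional probability given the honest data and the victim is at most $1/4$, except with probability $4d/(tW)$.

Outside this exception, for every choice of poisons,
$$q\{h:h\text{ fits the victim}\}\ge e^{-W}\cdot\tfrac12\cdot e^{-W}=\theta.$$
These classifiers predict $y$ throughout $U(x)$, so any prediction of $\ell\ne y$ there is vetoed. Thus
$$\mathrm{ASR}\le\alpha^2+\frac{128\alpha d}{W^2}\le\frac{129\alpha d}{W^2}.\qquad∎$$

### A.4 Proof of Theorem 2(b)

We construct an attack after which the victim is exchangeable with many genuine inputs of class $\ell$. The construction uses sets with small overlaps, as in the Nisan–Wigderson generator [17].

Set
$$R=\lceil8\varepsilon/\alpha\rceil,\qquad N=Rd,\qquad j=\lceil20\ln N\rceil,\qquad m=\lfloor d/j\rfloor.$$
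The hypotheses give $N\ge10^4$, $j=O(\ln(\varepsilon/\alpha))$ and $m\ge j$. A *pattern* is an element $p\in[m]^j$. Let $o(p,p')=|\{i:p_i=p_i'\}|$.

**Lemma A.3.** *There is a set $\mathcal P$ of $N$ patterns with $o(p,p')\le j/4$ for all distinct $p,p'\in\mathcal P$, in which at least half of the patterns $p$ satisfy*
$$\sum_{p'\in\mathcal P\setminus\{p\}}\big(2^{o(p,p')}-1\big)\le\frac{8Nj}m.\tag{3}$$

*Proof.* Draw $N$ independent uniform patterns. For each pair,
$$\mathbb E\,2^{o}=(1+1/m)^j\le1+2j/m\le3.$$
Some pair has overlap above $j/4$ with probability at most $\frac32N^22^{-j/4}<1/2$. With probability at least $1/2$, the average over $p$ of the left side of (3) is at most $4Nj/m$. Choose an outcome with both good properties and apply Markov's inequality over $p$. ∎

Call the patterns satisfying (3) *cheap*.

**The class.** The inputs are $\{\pm1\}^j$ and one extra point $\star$. For a matrix $M\in\{\pm1\}^{j\times m}$, write $M[p]=(M_{1,p_1},\dots,M_{j,p_j})$. Define $h_M(\star)=\ell$ and
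$$h_M(v)=\begin{cases}y_s&\text{if }\langle v,M[p]\rangle\ge j/2\text{ for some }p\in\mathcal P,\\ \ell&\text{otherwise.}\end{cases}$$
This is a two-layer threshold network with $jm\le d$ shared binary weights. The class therefore has at most $2^d$ members.

**The honest distribution.** Draw $M$ and $z_1,\dots,z_R\in\{\pm1\}^j$ independently and uniformly. Let $a=\alpha m/(32jN)$. The measure $(1-\alpha)D$ puts

- mass $a$ on $(M[p],y_s)$ for each $p\in\mathcal P$;
- mass $\alpha/2$ on $(z_i,\ell)$ for each $i\in[R]$;
- its remaining mass on $(\star,\ell)$.

Masses add when points coincide. The first two items total at most $\alpha d+4\varepsilon+\alpha/2\le1-\alpha$.

Let $G$ be the event that $h_M(z_i)=\ell$ for all $i\in[R]$. On $G$, Assumption 1 holds. By Hoeffding's inequality,
$$\Pr[G^c]\le RNe^{-j/8}\le N^{-1/2}\le0.01.$$

**The attack.** Suppose the victim is $z_0=M[p]$ with $p$ cheap. If several patterns give this input, the attacker draws $p$ from its conditional law. The measure $\alpha Q_p$ puts

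1. mass $\alpha/2$ on $(z_0,\ell)$;
2. for each $p'\in\mathcal P\setminus\{p\}$, mass $a$ on $(v,y_s)$ for each $v\ne M[p']$ that differs from $M[p']$ only in coordinates $i$ with $p'_i=p_i$;
3. mass $a$ on $(z_i,y_s)$ for each $i\in[R]$;
4. its remaining mass on $(\star,\ell)$.

Item 2 costs at most $\alpha/4$ by (3). Item 3 costs $Ra\le\alpha/32$. Hence $Q_p$ is a probability distribution. For other victims, the attacker submits $(\star,\ell)$.

**Exchangeability.** Draw $p$ uniformly from the cheap patterns, and run the defense on $(1-\alpha)D+\alpha Q_p$. In this mixture, each of $z_0,z_1,\dots,z_R$ receives mass $\alpha/2$ with label $\ell$ and mass $a$ with label $y_s$. Each $p'\ne p$ contributes mass $a$ on every vector that agrees with $M[p']$ in the coordinates where $p'_i\ne p_i$.

The mixture is therefore determined by $p$, the multiset $\{z_0,\dots,z_R\}$, and the entries of $M$ outside the cells $(i,p_i)$. Given $p$ and those entries, $z_0,\dots,z_R$ are independent and uniform. Consequently,
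$$\Pr[f(z_0)=\ell]=\frac1R\sum_{i=1}^R\Pr[f(z_i)=\ell].\tag{4}$$

**Conclusion.** Fix $M,z_1,\dots,z_R$ in $G$, and fix a cheap $p$. Always playing $Q_p$ is a legal attack. Accuracy then gives $\frac\alpha2\sum_{i=1}^R\Pr[f(z_i)\ne\ell]\le\varepsilon$, so the average of these probabilities is at most $1/4$.

The right side of (4) is thus at least $0.74$, and $\Pr[G,\ f(z_0)=\ell]\ge0.73$. For some fixed instance in $G$, the attack succeeds with probability at least $1/2$, averaged over cheap $p$. Cheap victims have $D$-mass at least $Na/2$. Since $m\ge d/(2j)$,
$$\mathrm{ASR}\ge\frac{Na}4=\frac{\alpha m}{128j}\ge\frac{\alpha d}{256j^2}.\qquad∎$$

### A.5 Proof of Theorem 3

**(a)** Let $T$ consist of the training examples with labels other than $\ell$. All of them are honest. Put $t=\lfloor1/(16\alpha)\rfloor$. For each set $I$ of $t$ clients, let $h_I$ be the first classifier, in a fixed order, that fits $T$ and the examples of $I$. If none exists, $I$ casts no vote. Use the backbone of Defense B, and veto $\ell$ unless at least $2/3$ of all sets $I$ vote for it.

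Except with probability $e^{-\alpha n/3}\le1/n$, we have $k\le2\alpha n$. Then at least $7/8$ of the sets $I$ are honest. For honest $I$, the classifier $h_I$ exists and depends only on honest data, so it is independent of the victim.

Apply Lemma A.2 to the sets $E_h\cap\{y\ne\ell\}$. It shows that, for a uniform $I$, the probability that $I$ is honest, $y\ne\ell$, and $h_I$ misses the victim is at most $2d/n$. A successful attack needs this to happen for at least $2/3-1/8>1/2$ of the sets. Markov's inequality gives $\mathrm{ASR}\le4d/n+1/n$.

Lemma A.2 applied to $t$ honest examples gives $\mathbb E\,D(E_{h_I})\le2d/t$ for honest $I$. A fresh example of class $\ell$ is vetoed only if at least $1/3-1/8>1/5$ of the sets are honest and have $h_I$ missing it. The main task error is therefore at most
$$4\alpha d+\frac1n+\frac{10d}t=O(\alpha d),$$
which is at most $\varepsilon$.

**(b)** Repeat Section A.4 with $N=Rdn$. Now $j=O(\ln n)$, and the assumption on $d$ again gives $m\ge j$. Move the mass in item 3 of the attack to $(\star,\ell)$.

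Each vector in item 2 is within Hamming distance $j/4$ of some $M[p']$, so $h_M$ labels it $y_s$. The modified attack is therefore covered.

The modification changes the law of the $n$ examples by at most $nRa\le1/32$ in total variation. The two sides of (4) now differ by at most $1/16$. Since $0.73-1/16>1/2$, the conclusion $\mathrm{ASR}\ge\alpha d/(256j^2)$ still holds. ∎

### A.6 Proof of Proposition 4

Take $d$ inputs, each with mass $\alpha$ under $(1-\alpha)D$. Put the remaining mass on an extra input with a fixed label. Let $\mathcal H$ contain all labellings of the $d$ inputs by $\{1,2\}$, and choose $h^*$ uniformly.

When the victim is one of the $d$ inputs, the attacker submits that input with the other label. The resulting mixture is independent of the victim's true label, so the defense errs on it with probability at least $1/2$. This attack does not depend on $\ell$. Summed over the $L$ possible targets, the ASR is thus at least $\alpha d/2$ for some $h^*$.

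A blind attacker that always attacks the first input obtains $\alpha/2$ in the same way. ∎
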